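\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xcolor,algorithm,algorithmic,mdframed}
\definecolor{light-gray}{gray}{0.95}
\newmdtheoremenv[backgroundcolor=light-gray]{theorem}{Theorem}
\newmdtheoremenv[backgroundcolor=light-gray]{proposition}{Proposition}
\newmdtheoremenv[backgroundcolor=light-gray]{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Subquadratic Multiplication with Products of\\ Logarithmically Many Bounded-Rank Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured kernel interpolation (SKI) speeds up Gaussian process (GP) inference as long as its grid is small. In dimension $d=c\log n$ with $c$ large, even a coarse grid has more points than the $n\times n$ kernel matrix has entries. We show that a polynomial speedup survives. For fixed $c$ and $q$, the entrywise product of $d\le c\log n$ matrices, each given by an integer factorization of rank $q$, can be multiplied with a vector \emph{exactly} and deterministically in time $n^{2-\delta}\,\mathrm{poly}(b,\log n)$. Here $b$ is the bit length of the input numbers, and $\delta>0$ depends only on $c$ and $q$. This covers SKI for every product kernel, on dense or sparse grids with at most $q$ distinct coordinates per axis. For products of Mat\'ern kernels of fixed half-integer smoothness no grid is needed: a bound of the same form holds with error $2^{-b}$, for arbitrary inputs and length scales. In both settings, at bounded signal-to-noise ratio, GP regression takes randomized subquadratic time, and each posterior mean then takes sublinear time. The method is sparse grid interpolation modulo prime powers. The constant $\delta$ is very small, and the results are theoretical.
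\end{abstract}

\section{Introduction}

Gaussian process (GP) regression on $n$ training points comes down to linear algebra with an $n\times n$ kernel matrix $K$ \citep{rw}. Iterative solvers use $K$ through matrix-vector multiplications (MVMs), and a direct MVM needs $n^2$ kernel evaluations. Many common kernels are products of one-dimensional kernels. Their matrices are entrywise products $K=K_1\circ\cdots\circ K_d$ of highly structured factors. This paper asks up to what dimension that structure allows one to beat $n^2$.

\medskip
\noindent\textbf{Kernel Interpolation on Grids.}
Structured kernel interpolation (SKI) replaces $K$ by $WK_UW^T$, where $U$ is a grid and $W$ holds interpolation weights \citep{kissgp}. With $q$ points per axis, the grid has $q^d$ points. Yadav, Sheldon and Musco \citep{ysm} reduced this cost by using a sparse grid of level $\ell$ together with simplicial interpolation. Their bound for multiplying by $W$ carries a factor $\binom{\ell+d-1}{d-1}$. They asked whether this cost can be mitigated, and how much further in dimension the approach can go.

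\medskip
\noindent\textbf{The Barrier at Logarithmic Dimension.}
These algorithms spend at least one operation per grid point. They therefore lose to direct summation once $d>2\log_q n$ for dense grids, or $\ell>2\log_2 n$ for sparse grids. Beyond that point the matrix can have full rank and no zero entries. There is also a complexity-theoretic reason to expect difficulty. Already for $2\log_2 n$ factors of rank two, an exact MVM in time $n^{2-\delta}$ computes integer permanents exponentially faster than Ryser's formula of 1963. Such a speedup was found only recently \citep{curticapean}.

\medskip
\noindent\textbf{Sparse Grids Modulo Prime Powers.}
Our main result is that exact MVMs take truly subquadratic time whenever there are $O(\log n)$ factors of bounded rank. The factors need not be smooth, stationary or positive, and the data are arbitrary. The exponent of $n$ does not depend on the precision.

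Sparse grid interpolation is exact for sums of functions that each involve few coordinates. A product kernel is not such a sum. We show that, \emph{modulo a large power of a small prime}, it agrees with such a sum on all but an exponentially small fraction of the data. We interpolate this surrogate from a sparse grid, correct the exceptions one by one, and combine the primes by Chinese remaindering. This handles inputs of constant bit length. A recursion then reduces any bit length to a constant, at a cost smaller than what the first step saves.

In summary, for every fixed $c$ and all $d\le c\log n$ we prove the following.
\begin{itemize}
\item Entrywise products of $d$ factored matrices of bounded rank have exact subquadratic MVMs. After preprocessing, each output entry takes sublinear time, also for rows not known in advance (Theorem~\ref{thm:main}, Corollary~\ref{cor:log}).
\item The same holds for the SKI matrix of any product kernel, with multilinear, cubic or simplicial interpolation, on dense or sparse grids with a bounded number of coordinates per axis (Theorem~\ref{thm:ski}).
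\item The same holds, up to error $2^{-b}$ at a cost polynomial in $b$, for product Mat\'ern kernels of fixed half-integer smoothness at arbitrary inputs (Theorem~\ref{thm:matern}).
\item For these two kernel classes, GP regression at bounded signal-to-noise ratio takes randomized subquadratic time (Theorem~\ref{thm:gp}).
\end{itemize}

\section{Background}

\noindent\textbf{Notation.}
Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $\bv e_1,\bv e_2,\dots$ are the standard unit vectors. A \emph{$b$-bit number} is a multiple of $2^{-b}$ of absolute value below $2^b$. Time is measured in bit operations on a random access machine. Implied constants may depend on the parameters declared fixed. The notation $\Ot$ also hides a polynomial in $b$, $d$ and $\log n$.

\subsection{SKI with Product Kernels}\label{sec:ski}

Let $k(\bv x,\bv x')=\prod_j k_j(x_j,x_j')$, and let $U=U_1\times\cdots\times U_d$ with $|U_j|\le q$. The kernel matrix of $U$ is $K_U=\bigotimes_j K_{U_j}$. An interpolation rule assigns weights $\bv w_{\bv x}\in\R^U$ to each point $\bv x$. The SKI kernel is $\tilde k(\bv x,\bv x')=\bv w_{\bv x}^TK_U\bv w_{\bv x'}$.

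For multilinear and cubic interpolation, $\bv w_{\bv x}$ is a tensor product of one-dimensional weight vectors. For simplicial interpolation, each $x_j$ has a lower and an upper grid neighbor, which may coincide at the boundary, and a local coordinate $r_j\in[0,1]$. Sort these as $1=r_{(0)}\ge r_{(1)}\ge\cdots\ge r_{(d)}\ge r_{(d+1)}=0$. For $0\le u\le d$, weight $r_{(u)}-r_{(u+1)}$ goes to the vertex that rounds up the $u$ coordinates with the largest $r_j$ and rounds down the others.

\subsection{Sparse Grids}\label{sec:sparse}

Suppose that each $U_j$ is a union of one-dimensional grids of levels $0,\dots,\ell_0$. A level vector $\bv l$ selects a rectilinear subgrid of $U$, with interpolation weights $\bv w^{\bv l}_{\bv x}$. The sparse grid of level $\ell$ is the union of the subgrids with $\|\bv l\|_1\le\ell$. The combination technique \citep{smolyak,gsz} uses the weights
\begin{equation}\label{eq:smolyak}
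\bv w_{\bv x}=\sum_{\substack{\bv l\in\{0,\dots,\ell_0\}^d\\ \|\bv l\|_1\le\ell}}\ \sum_{\bv u\in\{0,1\}^d}(-1)^{\|\bv u\|_1}\,\bv w^{\bv l-\bv u}_{\bv x},
\end{equation}
where terms with a negative level are zero. The construction in \citep{ysm} is the case $\ell_0=\ell$. We keep the cap $\ell_0$ fixed and let $\ell$ be arbitrary.

Internally, our algorithm uses a sparse grid with only two levels per axis. Let $\cA$ be a finite set containing an element $\bv 0$. Let $\cG_\ell\subseteq\cA^d$ consist of the tuples with at most $\ell$ nonzero components. For $\bv a\in\cA^d$ and $A\subseteq[d]$, let $\bv a_A$ be $\bv a$ with the components outside $A$ set to $\bv 0$. A function on $\cA^d$ has \emph{order at most $\ell$} if it is a sum of real functions that each depend on at most $\ell$ components. The order of a product is at most the sum of the orders. The following facts are standard (see, e.g., \citep{ksww}) and are proved in Appendix~\ref{app:background}.

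\begin{proposition}[Two-level sparse grids]\label{prop:grid}
\textup{(P1)} For $Q\ge1$ and $0<\beta\le1$, we have $\sum_{u\le\beta d}\binom du Q^u\le(eQ/\beta)^{\beta d}$. In particular, $|\cG_{\beta d}|\le(e|\cA|/\beta)^{\beta d}$.

\noindent\textup{(P2)} If $f$ has order at most $\ell<d$, then for all $\bv a\in\cA^d$,
\[
f(\bv a)=\sum_{|A|\le\ell}(-1)^{\ell-|A|}\binom{d-|A|-1}{\ell-|A|}f(\bv a_A).
\]
\end{proposition}

The weights in (P2) are integers. So for an integer-valued $f$, the formula can be used modulo any number.

\section{Exact Multiplication with Product Kernels}

Section~\ref{sec:main} solves an evaluation problem over the integers. Sections~\ref{sec:skithm} and~\ref{sec:matern} reduce SKI kernels and Mat\'ern kernels to it.

\subsection{Fast Evaluation of Product Sums}\label{sec:main}

An instance of the \emph{product sum problem} has $n$ items. Item $i$ consists of vectors $\bv z_{i,1},\dots,\bv z_{i,d}\in\Z^q$ and a weight $v_i\in\Z$, initially zero. An \emph{update} changes one weight. A \emph{query} is a tuple $\bv a=(\bv a_1,\dots,\bv a_d)$ of vectors in $\Z^q$, each with at most $s$ nonzero entries. Its answer is
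\[
F(\bv a)=\sum_{i=1}^n v_i\prod_{j=1}^d\ip{\bv a_j}{\bv z_{i,j}}.
\]
All entries and weights have absolute value below $2^b$, and $b$ is known in advance. Taking $s=q$ allows arbitrary queries. Direct summation answers a query in time $\Ot(n)$. Storing the full tensor $\sum_iv_i\bigotimes_j\bv z_{i,j}$ costs $\Ot(q^d)$ per update.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Fix $s\ge1$, $q\ge2$ and $0<\theta\le1/2$, and let $\delta_0=(\theta/(s\log q))^C$. The product sum problem has an exact deterministic data structure with
\[
\text{build time }\Ot(n2^{\theta d}),\qquad\text{update time }\Ot(2^{\theta d}),\qquad\text{query time }\Ot(2^{\theta d}+n2^{-\delta_0d}).
\]
\end{theorem}

For $0<\delta\le\gamma\le1/2$, call a deterministic data structure a \emph{$(\gamma,\delta)$-evaluator} if its build, update and query times are $\Ot(n^{1+\gamma})$, $\Ot(n^\gamma)$ and $\Ot(n^{1-\delta})$. An MVM consists of $n$ updates and $n$ queries, so it then takes time $\Ot(n^{2-\delta})$, including the build.

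\begin{corollary}\label{cor:log}
Fix $c\ge1$, $q\ge2$ and $0<\gamma\le1/2$. There is $\delta>0$ such that product sums with $d\le c\log n$ have an exact $(\gamma,\delta)$-evaluator. In particular, given $A_j,Z_j\in\Z^{n\times q}$ and $\bv v\in\Z^n$ with $b$-bit entries, the vector
\[
\big((A_1Z_1^T)\circ\cdots\circ(A_dZ_d^T)\big)\bv v
\]
can be computed exactly in time $\Ot(n^{2-\delta})$.
\end{corollary}

To deduce the corollary, append \emph{trivial factors} $\bv a_j=\bv z_{i,j}=\bv e_1$ until $d=\lceil c\log n\rceil$. Then take $s=q$, $\theta=\gamma/c$ and $\delta=c\delta_0$. Theorem~\ref{thm:main} rests on the two steps described next. Their proofs are in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{A surrogate of low order.}
Say that an instance has \emph{height} $h$ if $n\le2^d$, all entries of items and queries have absolute value below $2^h$, and all weights have absolute value below $2^{hd}$. In this case
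\begin{equation}\label{eq:size}
|F(\bv a)|<2^{(1+3h+\log s)d}.
\end{equation}
First let $h$ be a constant. Then each $\bv a_j$ lies in a finite set $\cA$, with $\log|\cA|\le L:=s(\log q+h+1)$. Put $B=\lceil32L/\theta\rceil^2$. By appending a bounded number of trivial factors, assume that $B^8$ divides $d$. Set
\[
t=d/B^2,\qquad\omega=d/B^8,\qquad\ell=4d/B.
\]
Split $[d]$ into $B$ blocks of size $d/B$. A \emph{sample} of a block $J$ is a subset $R\subseteq J$ of size $|J|/B=t$.

Let $p$ be one of the first $B^3$ primes. The $u$th prime is at most $u^2$ for $u\ge2$, so $p\le B^6$. For an item $i$ and a query $\bv a$, write $f_j=\ip{\bv a_j}{\bv z_{i,j}}$, and let $\lambda_j\in\{0,\dots,p-1\}$ be the residue of $f_j$ modulo $p$. For $A\subseteq[d]$, let $\bv N(A)\in\Z^p$ be the histogram $N_\lambda(A)=|\{j\in A:\lambda_j=\lambda\}|$. Item $i$ is \emph{bad} for $(p,J,R,\bv a)$ if the sample misjudges the histogram of the block:
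\[
\|\bv N(J)-B\,\bv N(R)\|_\infty>\omega.
\]
This depends on $\bv a$ only through its components in $J$.

Let $\Lambda_u$, for $|u|\le\omega$, be the Lagrange basis polynomials of the nodes $-\omega,\dots,\omega$. With $0^0=1$ and $\bv M\in\Z^p$, define
\begin{align}
G_J(\bv M)&=\sum_{A\subseteq J,\ |A|<t}\ \prod_{j\in A}(f_j-\lambda_j)\prod_{\lambda=0}^{p-1}\lambda^{\max\{M_\lambda-N_\lambda(A),\,0\}},\label{eq:G}\\
S_{J,R}&=\sum_{\bv u\in\{-\omega,\dots,\omega\}^p}G_J\big(B\,\bv N(R)+\bv u\big)\prod_{\lambda=0}^{p-1}\Lambda_{u_\lambda}\big(N_\lambda(J)-B\,N_\lambda(R)\big).\label{eq:S}
\end{align}
Formula~\eqref{eq:G} recovers the product over $J$ modulo $p^t$ if $\bv M$ is the correct histogram. Formula~\eqref{eq:S} selects that histogram among those close to the sample's estimate. For a tuple $\bv R=(R_J)_J$ with one sample per block, the \emph{surrogate} is $S_{p,\bv R,i}(\bv a)=\prod_JS_{J,R_J}$.

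\begin{proposition}[Properties of the surrogate]\label{prop:surrogate}
\textup{(S1)} The function $S_{p,\bv R,i}$ is integer-valued and has order at most $\ell$. It can be evaluated in time $d^{O(1)}$, with an exponent that depends on $B$.

\noindent\textup{(S2)} If item $i$ is not bad for any $(p,J,R_J,\bv a)$, then $S_{p,\bv R,i}(\bv a)\equiv\prod_{j=1}^df_j\pmod{p^t}$.

\noindent\textup{(S3)} For every $p$, $J$ and $\bv a$, some sample $R$ has at most $2B^6n\,2^{-2d/B^{16}}$ bad items.
\end{proposition}

Algorithm~\ref{alg:main} stores the weighted sum of the surrogates on a sparse grid, once for each $p$ and $\bv R$. The blocks are short enough that a good sample and its bad items can be tabulated for every possible query.

\begin{algorithm}[ht]
\caption{Product sums of bounded height}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Build:}
\STATE For each prime $p$, block $J$ and tuple in $\cA^J$, store a sample with the fewest bad items, and a list of those items.
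\STATE For each $p$, each $\bv R$ and each $\bv g\in\cG_\ell$, set $T_{p,\bv R}[\bv g]=0$.
\STATE \textbf{Update} ($v_i$ changes by $\Delta$):
\STATE For each $p$, $\bv R$ and $\bv g\in\cG_\ell$, add $\Delta\cdot S_{p,\bv R,i}(\bv g)$ to $T_{p,\bv R}[\bv g]$ modulo $p^t$.
\STATE \textbf{Query} ($\bv a$):
\FOR{each of the first $B^3$ primes $p$}
\STATE Look up the samples $\bv R$ stored for the blocks of $\bv a$. Let $E$ be the union of their lists.
\STATE Let $\widetilde F_p$ be the right side of (P2), applied to the table $T_{p,\bv R}$.
\STATE Set $F_p=\widetilde F_p+\sum_{i\in E}v_i\big(\prod_j\ip{\bv a_j}{\bv z_{i,j}}-S_{p,\bv R,i}(\bv a)\big)$ modulo $p^t$.
\ENDFOR
\STATE Return the integer of least absolute value that is congruent to $F_p$ modulo $p^t$ for all $p$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Bounded height]\label{prop:base}
Fix $s,q,\theta$ and $h$. On instances of height $h$, Algorithm~\ref{alg:main} is exact. Its build, update and query times are $O(n2^{\theta d/2})$, $O(2^{\theta d/2})$ and $O(2^{\theta d/2}+n2^{-d/B^{16}})$.
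\end{proposition}

\medskip
\noindent\textbf{Removing the dependence on precision.}
The saving in Proposition~\ref{prop:base} shrinks as $h$ grows. The second step lowers the height exponentially.

\begin{proposition}[Height reduction]\label{prop:height}
Let $h\ge\max\{2^{14},\,2\log q,\,1+\log s\}$ be an integer. An instance of height $h$ reduces to at most $5h^32^{d/h}$ instances of height $\lceil6\log h+5\rceil$, with the same $n,d,q,s$. Each operation becomes one operation on each new instance, plus $\mathrm{poly}(h,d)$ work per new instance.
\end{proposition}

Iterating from height $b$, with a last step at a large constant height $H$, costs a factor $\mathrm{poly}(b)\,2^{3d/H}$. The resulting height is $O(\log H)$, so Algorithm~\ref{alg:main} saves a factor $2^{d/\mathrm{polylog}(H)}$. For large $H$ the saving exceeds the cost, whatever the value of $b$.

\subsection{SKI on Dense and Sparse Grids}\label{sec:skithm}

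For a kernel $k$ and training points $\bv x_1,\dots,\bv x_n$, a query is now a point $\bv x$, and its answer is $\sum_iv_ik(\bv x,\bv x_i)$. The weights are $b$-bit numbers. To apply Corollary~\ref{cor:log} to SKI, we need $\bv w_{\bv x}$ to be a short sum of tensor products. Its number of nonzero entries plays no role.

\begin{proposition}\label{prop:rules}
Fix $q$ and $\ell_0$. For multilinear, cubic and simplicial interpolation, on the dense grid or through~\eqref{eq:smolyak} at any level $\ell$, the vector $\bv w_{\bv x}$ is a sum of $O(d^2)$ tensor products of vectors in $\R^q$. If the one-dimensional weights or local coordinates are $b$-bit numbers, these vectors can be computed in time $\mathrm{poly}(b,d)$, over a common denominator that does not depend on $\bv x$.
\end{proposition}

\begin{theorem}\label{thm:ski}
Fix $c\ge1$, $q\ge2$, $\ell_0$ and $0<\gamma\le1/2$. There is $\delta>0$ such that the following holds for $d\le c\log n$. Take any product kernel, a grid $U$ with at most $q$ points per axis, and any rule from Proposition~\ref{prop:rules}. Suppose that the entries of the matrices $K_{U_j}$, and the one-dimensional weights or local coordinates, are given as $b$-bit numbers. Then the SKI kernel has an exact $(\gamma,\delta)$-evaluator. In particular, $WK_UW^T\bv v$ can be computed exactly in time $\Ot(n^{2-\delta})$.
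\end{theorem}

Both proofs are in Appendix~\ref{app:ski}. The algorithm never forms a vector indexed by $U$. So neither $q^d$ nor the number of subgrids in~\eqref{eq:smolyak} appears in its cost, although each can be an arbitrarily large fixed power of $n$. If the data lie on the dense grid, there is no interpolation error, and the theorem applies to the kernel $k$ itself on any $n$-point subset of $U$.

\subsection{Mat\'ern Kernels Without a Grid}\label{sec:matern}

Say that $\kappa:[0,\infty)\to\R$ has \emph{$r$ states} if
\begin{equation}\label{eq:state}
\kappa(u+u')=\ip{\phi(u)}{\psi(u')}\qquad\text{for all }u,u'\ge0,
\end{equation}
where $\phi,\psi:[0,\infty)\to\R^r$ are bounded. We also require that $\phi$ and $\psi$ can be evaluated within $2^{-b}$ at a rational argument, in time polynomial in $b$ and the length of the argument. This is the structure behind state space methods for one-dimensional GPs \citep{hs}.

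The Mat\'ern kernel of smoothness $\nu=r-1/2$ has $r$ states. It has the form $\kappa(u)=P(u)e^{-\sqrt{2\nu}u}$ with $\deg P=r-1$, and Taylor's formula for $P$ gives~\eqref{eq:state} with
\[
\phi(u)=\big(u^me^{-\sqrt{2\nu}u}\big)_{0\le m<r},\qquad\psi(u)=\big(P^{(m)}(u)e^{-\sqrt{2\nu}u}/m!\big)_{0\le m<r}.
\]

\begin{theorem}\label{thm:matern}
Fix $c\ge1$, $0<\gamma\le1/2$ and a function $\kappa$ with $r$ states. There is $\delta=\delta(c,\gamma,r)>0$ such that the following holds for $d\le c\log n$. Let $k(\bv x,\bv x')=\prod_j\kappa(|x_j-x_j'|/\rho_j)$, where the coordinates and the length scales $\rho_j>0$ are arbitrary $b$-bit numbers. Then $k$ has a $(\gamma,\delta)$-evaluator with absolute error at most $2^{-b}$.
\end{theorem}

Here the one-dimensional kernel matrices can have full rank. The proof, in Appendix~\ref{app:matern}, cuts the data into $D$ cells along each axis. Interactions between different cells have bounded rank, and interactions within a cell are handled recursively. The recursion loses a factor $2^{2d/D}$ in the number of items examined. Theorem~\ref{thm:main} saves $2^{d/\mathrm{polylog}(D)}$, because the queries are sparse and $\delta_0$ depends on $q$ only through $\log q$.

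\section{Applications}

\noindent\textbf{GP regression.}
A small saving per MVM would be lost in a solver that needs polynomially many iterations. Cheap updates let us use randomized coordinate descent \citep{ll} instead. The proof is in Appendix~\ref{app:gp}.

\begin{theorem}\label{thm:gp}
Let $k$ be an SKI kernel as in Theorem~\ref{thm:ski} or a kernel as in Theorem~\ref{thm:matern}, with the corresponding $\delta$. Assume that $k$ is positive semidefinite and that $k(\bv x,\bv x)\le1$ for all $\bv x$. Let the noise variance $\sigma^2>0$ and the entries of $\bv y$ be $b$-bit numbers. A randomized algorithm running in time $\Ot((1+\sigma^{-2})n^{2-\delta})$ achieves the following with probability at least $1-2^{-b}$. It computes $(K+\sigma^2I)^{-1}\bv y$ within Euclidean distance $2^{-b}$. It also leaves a data structure that returns the posterior mean at any test point within $2^{-b}$, in time $\Ot(n^{1-\delta})$.
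\end{theorem}

\medskip
\noindent\textbf{Two known results as special cases.}
The following consequences of Corollary~\ref{cor:log} are not new. They indicate the strength of an exponent that is independent of $b$. In both, $N$ is even, $n=2^{N/2}$, $d=N$, $q=2$ and $b=\mathrm{poly}(N)$, so the running time is $(2-\varepsilon)^N$ for a constant $\varepsilon>0$.

First, Ryser's formula for an $N\times N$ integer matrix is $\operatorname{per}M=\sum_{A\subseteq[N]}(-1)^{N-|A|}\prod_j\sum_{u\in A}M_{uj}$. Split $A$ into its parts in the two halves of $[N]$. Each inner sum becomes a matrix of rank two, so one MVM and one inner product give the permanent. Curticapean \citep{curticapean} obtained such a running time over every commutative ring.

Second, split the $N$ variables of a 3-CNF formula into halves $\bv x$ and $\bv x'$. The number of satisfied clauses has the form $P=P_0(\bv x)+P_1(\bv x')+\sum_jx_jQ_j(\bv x')+\sum_jx_j'Q_j'(\bv x)$. For $\xi=2^{N+1}$, each factor $\xi^{x_jQ_j}=(1-x_j)+x_j\xi^{Q_j}$ has rank at most two, and likewise for $Q_j'$. After clearing denominators, one MVM and one inner product give $\sum\xi^P$. Its digits in base $\xi$ count the assignments of each value, which solves Max-3-SAT. Such a bound is known for every Max-$k$-SAT \citep{hyperclique}.

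\section{Related Works}

Exact methods for product kernels have mostly relied on a structured point set. Examples are sparse grids \citep{plumlee,ysm} and, for additive kernels, certain incomplete grids \citep{cuts}. For scattered data, Langren\'e and Warin \citep{lw} evaluate sums of Laplace-type kernels exactly in quasi-linear time, with a cost exponential in $d$. SKIP \citep{skip} starts from the same entrywise product as we do, and truncates intermediate products to low rank. Simplex-GP \citep{simplex} truncates interactions on a lattice. Neither is exact. The interpolation error of SKI itself is analyzed in \citep{moreno}.

For the Gaussian kernel in dimension $O(\log n)$, Aggarwal and Alman \citep{aa} reach inverse polynomial error in subquadratic time when the squared diameter is a small multiple of $\log n$. Their method is a low-rank approximation, and its exponent depends on the accuracy. Particular discrete problems were known to be subquadratic in every logarithmic dimension. They include counting orthogonal vectors \citep{cw}, which is the case of the factors $1-x_jx_j'$, as well as Hamming nearest neighbors \citep{aw15} and dominance queries \citep{chan}. We know of no earlier publication that gives exact subquadratic MVMs for general factors of bounded rank.

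Several of our ingredients come from earlier work. Estimating a count from a sample and interpolating in a window around the estimate is the idea behind the probabilistic polynomials of Alman and Williams \citep{aw15}. Related decompositions of Kronecker products into a low-rank and a sparse part appear in \citep{aw17,alman}. Repeated lifting and Chinese remaindering is due to Kedlaya and Umans \citep{ku}. Truncated expansions modulo prime powers were used for multipoint evaluation by Bhargava et al.\ \citep{bggku}, and prime powers were used for permanents in \citep{bhl}. The multipoint evaluation algorithms, including the numerical one in \citep{ghhks}, read a dense coefficient array, which here would have $q^d$ entries. The recursion behind Theorem~\ref{thm:matern} is a range tree \citep{bentley} of large degree, in the spirit of Chan's work in moderate dimensions \citep{chan}. Our contributions are the surrogate for a general product modulo prime powers, with its tabulated exceptions, and the proof that its saving outweighs the cost of height reduction.

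\section{Discussion}

For a bounded number of grid points per axis and $d=O(\log n)$, exact multiplication with an SKI matrix can be polynomially cheaper than direct summation, however large the grid becomes. Sparse grids remain the tool in this regime. They are applied to a surrogate for which they make no error, so no smoothness is needed.

\medskip
\noindent\textbf{Limitations and future work.}
The exponent $\delta$ is tiny and the implied constants are huge. We do not propose the algorithm for practical use, and we report no experiments. Our $\delta$ tends to zero as $c$ grows, and a positive $\delta$ independent of $c$ would contradict the orthogonal vectors conjecture. Theorem~\ref{thm:ski} reproduces the SKI matrix exactly, but does not reduce the error of SKI. It also needs the cap $\ell_0$, so it does not cover the sparse grids of \citep{ysm} when their resolution per axis grows with $n$. Theorem~\ref{thm:matern} does not cover the Gaussian kernel, and Theorem~\ref{thm:gp} gives no saving when $\sigma^2\le n^{-\delta}$. Finally, the algorithm reads the digits of its inputs. We do not know whether Corollary~\ref{cor:log} has an analogue that uses only ring operations.

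\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Appendices}\end{center}

\section{Background -- Omitted details}\label{app:background}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
(P1) Since $\beta/Q\le1$,
\[
(\beta/Q)^{\beta d}\sum_{u\le\beta d}\binom duQ^u\le\sum_{u\le\beta d}\binom du\beta^u\le(1+\beta)^d\le e^{\beta d}.
\]

(P2) For $A'\subseteq[d]$, let $\Delta_{A'}=\sum_{A\subseteq A'}(-1)^{|A'\setminus A|}f(\bv a_A)$. M\"obius inversion gives $f(\bv a)=\sum_{A'}\Delta_{A'}$. A summand of $f$ that ignores some component in $A'$ contributes zero to $\Delta_{A'}$. Hence $\Delta_{A'}=0$ when $|A'|>\ell$. In the remaining sum, the coefficient of $f(\bv a_A)$ is
\[
\sum_{u=0}^{\ell-|A|}(-1)^u\binom{d-|A|}{u}=(-1)^{\ell-|A|}\binom{d-|A|-1}{\ell-|A|}.\qedhere
\]
\end{proof}

\section{Exact Multiplication with Product Kernels -- Omitted details}

\subsection{Fast Evaluation of Product Sums}\label{app:main}

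\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
(S1) Each $\Lambda_u$ has degree $2\omega$ and takes integer values at $2\omega+1$ consecutive integers. It therefore takes integer values on all of $\Z$. The values of $G_J$ are integers too, so the surrogate is integer-valued.

Fix $i$ and view everything as a function of $\bv a$. The quantities $f_j$ and $\lambda_j$ depend only on $\bv a_j$. Thus $N_\lambda(J)-BN_\lambda(R)$ has order at most one, and the product over $\lambda$ in~\eqref{eq:S} has order at most $2p\omega\le2d/B^2$. In $G_J(B\bv N(R)+\bv u)$, the term indexed by $A$ depends only on the components in $A\cup R$. There are at most $2t=2d/B^2$ of them. So $S_{J,R}$ has order at most $4d/B^2$, and the product over the $B$ blocks has order at most $\ell$.

To evaluate $G_J$, group the sets $A$ by their histogram $\bv N(A)$, which also determines $|A|$. The sum of $\prod_{j\in A}(f_j-\lambda_j)$ over each group is a coefficient of the polynomial
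\[
\prod_{j\in J}\big(1+(f_j-\lambda_j)X_{\lambda_j}\big)
\]
in the $p$ variables $X_0,\dots,X_{p-1}$. This polynomial has at most $(d+1)^p$ coefficients. The sum~\eqref{eq:S} has $(2\omega+1)^p$ terms. All numbers have $d^{O(1)}$ bits and $p\le B^6$, so the time is $d^{O(1)}$.

(S2) Fix a block $J$. Since $i$ is not bad, all arguments of the Lagrange polynomials in~\eqref{eq:S} are nodes. Only the term $\bv u=\bv N(J)-B\bv N(R_J)$ survives, so $S_{J,R_J}=G_J(\bv N(J))$. For $\bv M=\bv N(J)$, the last product in~\eqref{eq:G} equals $\prod_{j\in J\setminus A}\lambda_j$. On the other hand,
\[
\prod_{j\in J}f_j=\sum_{A\subseteq J}\ \prod_{j\in A}(f_j-\lambda_j)\prod_{j\in J\setminus A}\lambda_j,
\]
and the terms with $|A|\ge t$ are divisible by $p^t$. Hence $S_{J,R_J}\equiv\prod_{j\in J}f_j\pmod{p^t}$. Multiply over the blocks.

(S3) We use Hoeffding's inequality for sampling without replacement \citep{hoeffding}. It says that the mean of a uniform sample of size $t$ from a population in $[0,1]$ differs from the population mean by more than $\varepsilon$ with probability at most $2e^{-2t\varepsilon^2}$. Choose $R$ uniformly. The event $|N_\lambda(J)-BN_\lambda(R)|>\omega$ is such a deviation, with $\varepsilon=\omega/|J|=B^{-7}$. Its probability is at most $2e^{-2d/B^{16}}$. Summing over the $p\le B^6$ residues and the $n$ items, the expected number of bad items is at most $2B^6n\,2^{-2d/B^{16}}$. Some $R$ does at least as well as the average.
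\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
\textbf{Correctness.} The table $T_{p,\bv R}$ holds the values on $\cG_\ell$ of $\sum_iv_iS_{p,\bv R,i}$, modulo $p^t$. By (S1) and (P2),
\[
\widetilde F_p\equiv\sum_iv_iS_{p,\bv R,i}(\bv a)\pmod{p^t}.
\]
By (S2), the items outside $E$ contribute the correct residue. The items in $E$ are corrected explicitly. Hence $F_p\equiv F(\bv a)\pmod{p^t}$. The product of the moduli is at least $2^{B^3t}=2^{Bd}$. Since $B\ge2+3h+\log s$, this exceeds $2|F(\bv a)|$ by~\eqref{eq:size}. So the returned integer is $F(\bv a)$.

\textbf{Complexity.} By (P1) with $\beta=4/B$, we have $|\cG_\ell|\le(2^LB)^{4d/B}$. The number of tuples $\bv R$ is $\binom{d/B}{d/B^2}^B\le(eB)^{d/B}$. Note that $L\le\sqrt B$, and that $5\log B+2\le4\sqrt B$ because $B\ge128$. So the number of table entries per prime is at most
\[
2^{(4L+5\log B+2)d/B}\le2^{8d/\sqrt B}\le2^{\theta d/4}.
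\]
The numbers of primes and blocks are constants, and $n\le2^d$. Each table access, test for badness and evaluation of a surrogate therefore takes time $d^{O(1)}$. This is $O(2^{d/B^{16}})$, and $B^{-16}\le\theta/4$.

An update touches each table entry once, and so takes time $O(2^{\theta d/2})$. For each prime and block, the build tests $n$ items against at most $2^{Ld/B}2^{d/B}\le2^{\theta d/4}$ pairs of a tuple and a sample. It takes time $O(n2^{\theta d/2})$. For each prime, a query makes at most $|\cG_\ell|$ table accesses. By (S3) it corrects $O(n2^{-2d/B^{16}})$ items. Its time is $O(2^{\theta d/2}+n2^{-d/B^{16}})$. The bounded number of appended trivial factors changes these bounds only by constant factors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:height}]
In this proof let $t=\lceil d/h^2\rceil$, and use the first $5h^3$ primes. Each is at most $25h^6<2^{h'}$, where $h'=\lceil6\log h+5\rceil$. The product of the moduli $p^t$ is at least $2^{5hd}$, while $|F(\bv a)|<2^{4hd}$ by~\eqref{eq:size}. So it suffices to compute $F(\bv a)$ modulo each $p^t$.

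Fix $p$. Let a hat denote entrywise reduction into $\{0,\dots,p-1\}$, which creates no new nonzero entries. Define vectors in $\Z^{2q}$ by
\[
\bv a_j'=(\bv a_j-\hat{\bv a}_j,\ \hat{\bv a}_j),\qquad\bv z_{i,j}'=(\bv z_{i,j},\ \bv z_{i,j}-\hat{\bv z}_{i,j}).
\]
Then $\ip{\bv a_j}{\bv z_{i,j}}=\ip{\hat{\bv a}_j}{\hat{\bv z}_{i,j}}+\ip{\bv a_j'}{\bv z_{i,j}'}$, and the last term is divisible by $p$. Expand the product over $j$ and drop the terms with $t$ or more such factors. Modulo $p^t$, this gives
\begin{equation}\label{eq:reduce}
F(\bv a)\equiv\sum_{|A|<t}\ \sum_{\bv u\in[2q]^A}\ \prod_{j\in A}\bv a_j'[u_j]\ \Bigg(\sum_{i=1}^nv_i^{A,\bv u}\prod_{j\notin A}\ip{\hat{\bv a}_j}{\hat{\bv z}_{i,j}}\Bigg),
\end{equation}
where $v_i^{A,\bv u}\in\{0,\dots,p^t-1\}$ is the residue of $v_i\prod_{j\in A}\bv z_{i,j}'[u_j]$.

Read the sum in parentheses over the integers, and put trivial factors at the positions in $A$. It is then a product sum whose items and weights do not depend on the query. Its entries are below $2^{h'}$, and its weights are below $p^t\le2^{h'd}$. So it has height $h'$. Changing $v_i$ changes only the $i$th weight of each new instance.

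Every set in~\eqref{eq:reduce} has $|A|<d/h^2$. By (P1), the number of pairs $(A,\bv u)$ is at most $(2eqh^2)^{d/h^2}$. This is at most $2^{d/h}$, because $\log q\le h/2$ and $\log(2eh^2)\le h/2$. Forming the new weights and queries, and combining the answers, takes $\mathrm{poly}(h,d)$ work per new instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Choice of constants.} Let $X=\lceil s\log q/\theta\rceil\ge2$ and $H=X^{C_0}$, for an absolute integer constant $C_0$ chosen below. Let $B$ be the parameter of Proposition~\ref{prop:base} for the height $h_*=\lceil6\log H+5\rceil$. With absolute implied constants, $B=O(X^2\log^2H)=O(C_0^2X^4)$. Thus $6B^{16}=O(C_0^{32}X^{64})$. For a large enough $C_0$, independent of $X$, we therefore have
\[
H\ge\max\{6B^{16},\ 2^{14},\ 2\log q,\ 1+\log s\}.
\]
In particular, $3/H\le\theta/2$ and $B^{-16}-3/H\ge1/H$. Since $X\le(s\log q/\theta)^2$, we also have $1/H\ge\delta_0$ with $C=2C_0$.

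\textbf{The case $n\le2^d$.} The instance has height $\max\{b,H\}$. While the current height $h$ exceeds $H$, apply Proposition~\ref{prop:height} to all current instances, and continue with the height $\max\{H,\lceil6\log h+5\rceil\}$. When the height equals $H$, apply the proposition one last time. Solve the resulting instances, of height $h_*$, by Algorithm~\ref{alg:main}.

For $h\ge2^{14}$ we have $\lceil6\log h+5\rceil\le\sqrt h$. So the heights $h_1=b,h_2,\dots$ above $H$, if there are any, satisfy $h_{u+1}\le\sqrt{h_u}\le h_u/2$. It follows that
\[
\sum_u\frac1{h_u}\le\frac2H,\qquad\prod_u5h_u^3\le\prod_uh_u^4\le b^8.
\]
Including the last step, there are at most $5H^3b^8\,2^{3d/H}$ final instances, and fewer intermediate ones. Multiply this number by the costs in Proposition~\ref{prop:base}, and add polynomial work per instance. The build time is $\Ot(n2^{\theta d})$ and the update time is $\Ot(2^{\theta d})$. The query time is
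\[
\Ot\big(2^{3d/H}(2^{\theta d/2}+n2^{-d/B^{16}})\big)=\Ot(2^{\theta d}+n2^{-\delta_0d}).
\]

\textbf{General $n$.} Split the items into $\lceil n/2^d\rceil$ groups of at most $2^d$ items. An update concerns one group, and a query adds the answers of all groups. Since $\lceil n/2^d\rceil2^{\theta d}\le2^{\theta d}+n2^{-d/2}$ and $\delta_0\le1/2$, the same bounds hold.
\end{proof}

\subsection{SKI on Dense and Sparse Grids}\label{app:ski}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
On the dense grid, multilinear and cubic weights are a single tensor product. Simplicial weights are supported on at most $d+1$ grid points, and the indicator vector of a grid point is a tensor product.

Next consider~\eqref{eq:smolyak} with tensor product weights $\bv w_{\bv x}^{\bv l}=\bigotimes_j\bv w_j^{l_j}$, and put $\bv w_j^{-1}=\bv 0$. The inner sum in~\eqref{eq:smolyak} equals $\bigotimes_j(\bv w_j^{l_j}-\bv w_j^{l_j-1})$. So $\bv w_{\bv x}$ is the sum of the coefficients of $\xi^0,\dots,\xi^\ell$ in
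\[
\bv P(\xi)=\bigotimes_{j=1}^d\ \sum_{l=0}^{\ell_0}\xi^l(\bv w_j^l-\bv w_j^{l-1}).
\]
This polynomial has degree at most $d\ell_0$. By Lagrange interpolation, $\bv w_{\bv x}$ is a linear combination of the tensor products $\bv P(0),\dots,\bv P(d\ell_0)$. The coefficients have common denominator $(d\ell_0)!$ and $\mathrm{poly}(d)$ bits.

For simplicial interpolation and $\eta\in[0,1]$, let $\bv w_j^l(\eta)$ be the indicator vector of the upper neighbor of $x_j$ at level $l$ if its local coordinate exceeds $\eta$. Otherwise let it be that of the lower neighbor. The definition in Section~\ref{sec:ski} gives
\[
\bv w_{\bv x}^{\bv l}=\int_0^1\bigotimes_j\bv w_j^{l_j}(\eta)\,d\eta.
\]
The $d(\ell_0+1)$ local coordinates cut $[0,1]$ into $O(d)$ intervals, on each of which the integrands for all $\bv l$ are constant. Applying the previous paragraph on each interval gives $O(d^2)$ tensor products.

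In every case, absorb the scalar coefficients into the first factor. All resulting vectors are integer vectors of $\mathrm{poly}(b,d)$ bits divided by $2^b(d\ell_0)!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ski}]
Write $\bv w_{\bv x}=\sum_u\bigotimes_j\bv a_{u,j}(\bv x)$ as in Proposition~\ref{prop:rules}. Then
\[
\sum_iv_i\tilde k(\bv x,\bv x_i)=\sum_u\ \sum_{i,u'}v_i\prod_{j=1}^d\ip{\bv a_{u,j}(\bv x)}{K_{U_j}\bv a_{u',j}(\bv x_i)}.
\]
After clearing the common denominators, the inner sum is a product sum. It has $O(nd^2)$ items $(i,u')$ and integers of $\mathrm{poly}(b,d)$ bits. Each update or query for the kernel becomes $O(d^2)$ updates or queries for this instance. Apply Corollary~\ref{cor:log}.
\end{proof}

\subsection{Mat\'ern Kernels Without a Grid}\label{app:matern}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Divide each coordinate by its length scale, which leaves rationals of $O(b)$ bits. Let $\theta=\gamma/(2c)$. For an integer $D\ge2$, let $\delta_0$ be the exponent of Theorem~\ref{thm:main} for $s=2r$ and $q=2rD$. It decays only polylogarithmically in $D$. So we can fix $D$ with
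\begin{equation}\label{eq:D}
\frac2D\le\frac{\delta_0}2,\qquad e(1+c\log D)\le D^{\gamma/2}.
\end{equation}
By adding points of weight zero, assume that $n=D^m$ for an integer $m\ge1$. Put $\bar d=\lceil c\log n\rceil$.

\textbf{The recursion.} Each node has a set $I\subseteq[n]$ and an index $j\in[d+1]$. For each $j'<j$ it inherits item vectors $\bv z_{i,j'}$ and a map $\bv x\mapsto\bv a_{j'}(\bv x)$ from its ancestors. Its value at $\bv x$ is
\[
\sum_{i\in I}v_i\prod_{j'<j}\ip{\bv a_{j'}(\bv x)}{\bv z_{i,j'}}\prod_{j'\ge j}\kappa(|x_{j'}-x_{i,j'}|).
\]
The root is $([n],1)$, and its value is the desired sum. A node with $j=d+1$ is a leaf, and its value is a product sum. Any other node with $|I|=1$ is also a leaf, and is evaluated directly.

At the remaining nodes, sort $I$ by coordinate $j$ and split it into consecutive cells $I_1,\dots,I_D$ of equal size. For $1\le u<D$, let $\tau_u$ be the largest $j$th coordinate in $I_u$. Put $\tau_0=-\infty$ and $\tau_D=\infty$. Assign to $\bv x$ the first index $u(\bv x)$ with $x_j\le\tau_{u(\bv x)}$.

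We define vectors in $\R^{2rD}$ that have a left and a right slot of length $r$ for each cell. For $i\in I_{u'}$, the vector $\bv z_{i,j}$ holds $\psi(\tau_{u-1}-x_{i,j})$ in the left slot of each cell $u>u'$. It holds $\psi(x_{i,j}-\tau_u)$ in the right slot of each cell $u<u'$. For $u=u(\bv x)$, the vector $\bv a_j(\bv x)$ holds $\phi(x_j-\tau_{u-1})$ in the left slot and $\phi(\tau_u-x_j)$ in the right slot of cell $u$. All other slots, and those that would involve an infinite threshold, are zero. All arguments are nonnegative, so~\eqref{eq:state} gives
\[
\ip{\bv a_j(\bv x)}{\bv z_{i,j}}=
\begin{cases}
\kappa(|x_j-x_{i,j}|)&\text{if }i\notin I_{u(\bv x)},\\
0&\text{if }i\in I_{u(\bv x)}.
\end{cases}
\]
The node has a \emph{far child} $(I,j+1)$, which uses these vectors, and \emph{near children} $(I_u,j)$ for $u\in[D]$. Its value at $\bv x$ is the value of the far child plus the value of the near child $u(\bv x)$.

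\textbf{Rounding.} At each leaf with $j=d+1$, approximate the nonzero entries of all vectors by multiples of $2^{-b'}$, with error $O(2^{-b'})$. Scale them to integers, append trivial factors up to $\bar d$, and use Theorem~\ref{thm:main}. Evaluate the other leaves to the same precision. The maps $\phi$ and $\psi$ are bounded, so each product changes by at most $2^{O(d)-b'}$. A query visits $\Ot(n)$ leaves, as shown next, and $\|\bv v\|_1\le n2^b$. So some $b'=O(b+d+\log n)$ makes the total error at most $2^{-b}$.

\textbf{Complexity.} A path from the root has at most $d$ far steps and at most $m$ near steps. A query follows one near child of each node, and an item belongs to one near child. So the number of nodes visited by a query, and the number containing a given item, are both at most $(d+1)(m+1)\binom{d+m}{m}$. Since $d\le cm\log D$, condition~\eqref{eq:D} gives
\[
\binom{d+m}{m}\le\big(e(1+c\log D)\big)^m\le n^{\gamma/2}.
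\]
Also $2^{\theta\bar d}=O(n^{\gamma/2})$. This proves the update time $\Ot(n^\gamma)$ and the build time $\Ot(n^{1+\gamma})$.

A query reaches at most $\binom{d-1+u}{u}$ leaves with $j=d+1$ after exactly $u$ near steps, and each has $nD^{-u}$ items. The total number of items in these leaves is at most
\[
n\sum_{u\ge0}\binom{d-1+u}{u}D^{-u}=n(1-1/D)^{-d}\le n2^{2d/D}\le n2^{\delta_0\bar d/2}.
\]
By Theorem~\ref{thm:main}, the query time is $\Ot(n^\gamma+n2^{-\delta_0\bar d/2})$. Take $\delta=c\delta_0/2$, which is at most $\gamma$.
\end{proof}

\section{Applications -- Omitted details}\label{app:gp}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
Let $\overline K=K+\sigma^2I$ and $\bv v^*=\overline K^{-1}\bv y$. Write $\|\bv u\|_*^2=\bv u^T\overline K\bv u$, and put $\Gamma=1+\sigma^2$ and $\mu=\sigma^2/(n\Gamma)$. Start from $\bv v=\bv 0$. In each step, choose $i\in[n]$ uniformly and add $(y_i-(\overline K\bv v)_i)/\Gamma$ to $v_i$, computed and rounded with error at most $\eta$. A step costs one query and one update.

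Let $\bv u=\bv v-\bv v^*$. Since $\overline K_{ii}\le\Gamma$, a step without rounding produces an error $\bv u'$ with
\[
\|\bv u'\|_*^2=\|\bv u\|_*^2-\Big(\frac2\Gamma-\frac{\overline K_{ii}}{\Gamma^2}\Big)(\overline K\bv u)_i^2\le\|\bv u\|_*^2-\frac{(\overline K\bv u)_i^2}{\Gamma}.
\]
We have $\|\overline K\bv u\|_2^2\ge\sigma^2\|\bv u\|_*^2$. Averaging over $i$ and applying Jensen's inequality gives $\mathbb E\|\bv u'\|_*\le(1-\mu/2)\|\bv u\|_*$. Rounding adds at most $\eta\sqrt\Gamma$ to the norm. Initially $\|\bv u\|_*\le\|\bv y\|_2/\sigma$. So after $T$ steps,
\[
\sigma\,\mathbb E\|\bv u\|_2\le\mathbb E\|\bv u\|_*\le e^{-\mu T/2}\,\frac{\|\bv y\|_2}{\sigma}+\frac{2\eta\sqrt\Gamma}{\mu}.
\]
Because $\sigma^2$ and the $y_i$ are $b$-bit numbers, we can choose $T=O(\mu^{-1}(b+\log n))$ and $\eta=2^{-O(b+\log n)}$ so that $\mathbb E\|\bv u\|_2\le2^{-2b-1}/\sqrt n$. By Markov's inequality, $\|\bv u\|_2\le2^{-b-1}/\sqrt n$ with probability at least $1-2^{-b}$.

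A step without rounding never increases $\|\bv u\|_*$. So in every run, $\|\bv u\|_*\le\|\bv y\|_2/\sigma+T\eta\sqrt\Gamma$ throughout, and all weights have $O(b+\log n)$ bits. We build the evaluator for that bit length. The total time is $\Ot(Tn^{1-\delta})=\Ot((1+\sigma^{-2})n^{2-\delta})$.

The posterior mean at $\bv x$ is $\sum_iv_i^*k(\bv x,\bv x_i)$, and $|k(\bv x,\bv x_i)|\le1$. Replacing $\bv v^*$ by $\bv v$ changes it by at most $\sqrt n\|\bv u\|_2\le2^{-b-1}$, simultaneously for all $\bv x$. One query with error at most $2^{-b-1}$ therefore returns it within $2^{-b}$.
\end{proof}

\end{document}
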